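# A short proof of the sharp bounds on the challenge effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** The challenge effect measures the protection that a vaccine gives against a controlled exposure at a chosen time. Janvin and Stensrud showed that a randomized trial with two follow-up intervals and positive risks identifies this effect in the first interval and bounds it sharply in the second, conditional on baseline covariates. They assume consistency, that infection requires exposure, that treatment does not change exposure in the previously unexposed, that exposure and outcome are unconfounded, and that the risk after isolation lies between two observed risks. We give a shorter proof under the same assumptions. One product identity yields the result for both intervals. Sharpness then follows from a simple observation: if everyone in the trial is exposed, outcomes under isolation never enter the data, so their risks can be assigned freely within the assumed range. This attains both bounds and every value between them.

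## 1. Introduction

A fall in vaccine efficacy during a trial admits two readings. The vaccine may have lost part of its effect. Alternatively, the most susceptible participants may have left the risk set faster under placebo, so that the later comparison is between unlike groups (Halloran et al., 1997; Lipsitch et al., 2019).

To separate these readings, Janvin and Stensrud (2025) introduced the challenge effect, which compares vaccine with placebo when participants are isolated until a chosen time and then deliberately exposed. Their main theorem, stated with its assumptions in Sections 3–4, gives sharp bounds on this effect from an ordinary trial in which exposure is unmeasured. It builds on Stensrud and Smith (2023), who showed that an unknown exposure probability cancels from a risk ratio when exposure is necessary for the outcome and unaffected by treatment. Perényi et al. (2025) later proposed a test of waning, and narrower bounds under further assumptions. Musta and Mooij (2025) related the challenge effect to a causal hazard ratio when everyone is exposed. We know of no proof of the theorem other than the original one.

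That proof derives an identification formula for each interval in turn. For sharpness, it couples the outcomes with and without isolation through thresholds of a common latent variable. The thresholds must serve two purposes, reproducing the observed risks and reaching a bound, and each is checked by calculating expectations. The treatment arms are then interchanged to reach the other bound.

In this note, we show that the coupling can be dropped. We keep the original device of letting everyone be exposed, but observe that isolation then never occurs. The observed outcomes can therefore be copied from the data, and the outcome after isolation can be an unrelated coin toss. The bias of the coin is the challenge risk itself, so there are no thresholds to design and no risks to calculate. Filling in unobserved counterfactuals at will is the classical route to worst-case bounds (Manski, 1990), and our contribution is to see that it suffices here. For validity of the bounds we use the same cancellation as the earlier authors, written as one identity for both intervals.

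### 1.1. Motivating example: a COVID-19 vaccine trial

For the BNT162b2 trial (Thomas et al., 2021), Janvin and Stensrud (2025, Appendix J) report cumulative hazards in two successive intervals of 0.020 and 0.029 under placebo, and 0.001 and 0.003 under vaccine. Efficacy thus fell from about 0.95 to about 0.90. Which values of the later challenge effect are compatible with these numbers? We return to this question in Section 5.

## 2. Observed data structure

Let $L$ be a vector of baseline covariates, and let $A=1$ denote vaccine and $A=0$ placebo. For $k\in\{1,2\}$, the binary variable $Y_k$ records whether infection has occurred by the end of interval $k$. With $Y_0=0$, the increments $\Delta Y_k=Y_k-Y_{k-1}$ are binary and $Y_2=\Delta Y_1+\Delta Y_2$. The indicator $E_k$ of exposure in interval $k$ is unmeasured, so the observed data are $(L,A,\Delta Y_1,\Delta Y_2)$.

As in the original theorem, there is no interference or loss to follow-up, and the counterfactuals obey a Finest Fully Randomized Causally Interpretable Structured Tree Graph (FFRCISTG) model. All we need to know about this class is that it contains the structural equation models with independent errors (Richardson and Robins, 2013). Statements conditional on $L=l$ are meant for almost every $l$.

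## 3. Questions and estimands of interest

Superscripts denote interventions, with $e_k=0$ for isolation and $e_k=1$ for a controlled challenge in interval $k$. The challenge effects are

$$
\mathrm{VE}_1^{\mathrm{challenge}}(l)=1-\frac{E[\Delta Y_1^{a=1,e_1=1}\mid L=l]}{E[\Delta Y_1^{a=0,e_1=1}\mid L=l]},
$$

$$
\mathrm{VE}_2^{\mathrm{challenge}}(l)=1-\frac{E[\Delta Y_2^{a=1,e_1=0,e_2=1}\mid L=l]}{E[\Delta Y_2^{a=0,e_1=0,e_2=1}\mid L=l]}.
$$

Protection is said to wane when the second is smaller than the first.

### 3.1. Exposure interventions

All assumptions below are those of Janvin and Stensrud (2025), with their names and numbering as in the updated arXiv version. Each is imposed for all $a,e_1,e_2\in\{0,1\}$.

**Assumption 1 (Consistency).**

(i) On $\{A=a\}$, we have $E_k=E_k^a$ and $\Delta Y_k=\Delta Y_k^a$ for $k=1,2$, as well as $E_2^{e_1=0}=E_2^{a,e_1=0}$ and $\Delta Y_2^{e_1=0}=\Delta Y_2^{a,e_1=0}$.

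(ii) On $\{A=a,E_1=e_1\}$, we have $\Delta Y_1=\Delta Y_1^{a,e_1}$, $E_2=E_2^{a,e_1}$ and $\Delta Y_2=\Delta Y_2^{a,e_1}$.

(iii) On $\{A=a,E_2^{a,e_1=0}=e_2\}$, we have $\Delta Y_2^{a,e_1=0}=\Delta Y_2^{a,e_1=0,e_2}$.

Thus a controlled challenge acts like a natural exposure. The next two assumptions say that nobody is infected without exposure, and that treatment does not alter a first exposure, as blinding is meant to ensure.

**Assumption 2 (Exposure necessity).** For $k=1,2$, $E_k^a=0$ implies $\Delta Y_k^a=0$. Also, $E_2^{a,e_1=0}=0$ implies $\Delta Y_2^{a,e_1=0}=0$.

**Assumption 3 (No treatment effect on exposure in the unexposed).** $E_1^{a=0}=E_1^{a=1}$ and $E_2^{a=0,e_1=0}=E_2^{a=1,e_1=0}$.

To describe the effect of isolation, write

$$
d_a(l)=E[\Delta Y_2\mid A=a,L=l],\qquad y_a(l)=E[Y_2\mid A=a,L=l].
$$

**Assumption 4 (Exposure effect restriction).** With probability 1,

$$
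d_a(L)\le E[\Delta Y_2^{e_1=0}\mid A=a,L]\le y_a(L).
$$

In words, isolation in interval 1 does not lower the risk in interval 2, and raises it by at most the risk that was averted.

## 4. Identification

### 4.1. Identification assumptions

The remaining assumptions exclude confounding of exposure and of treatment. The last two define a conventional vaccine trial and are guaranteed by randomization.

**Assumption 5 (Exposure exchangeability).**

$$
\Delta Y_1^{a,e_1}\perp\!\!\!\perp E_1^a\mid A=a,L
\qquad\text{and}\qquad
\Delta Y_2^{a,e_1=0,e_2}\perp\!\!\!\perp E_2^{a,e_1=0}\mid A=a,L .
$$

**Assumption S1 (Treatment exchangeability).**

$$
(E_1^a,\ \Delta Y_1^a,\ \Delta Y_1^{a,e_1},\ E_2^{a,e_1},\ \Delta Y_2^a,\ \Delta Y_2^{a,e_1,e_2})\perp\!\!\!\perp A\mid L .
$$

**Assumption S2 (Positivity).** $P(A=a\mid L)>0$ with probability 1.

### 4.2. Identification results

**Theorem 1 (Janvin and Stensrud, 2025).** Let Assumptions 1–5 and S1–S2 hold.

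(a) If $E[Y_1\mid A=a,L=l]>0$ for $a=0,1$, then the first challenge effect equals the observed vaccine efficacy:

$$
\mathrm{VE}_1^{\mathrm{challenge}}(l)=1-\frac{E[Y_1\mid A=1,L=l]}{E[Y_1\mid A=0,L=l]}.
$$

(b) If $d_0(l)>0$ and $d_1(l)>0$, then $\mathcal L_2(l)\le \mathrm{VE}_2^{\mathrm{challenge}}(l)\le \mathcal U_2(l)$, where

$$
\mathcal L_2(l)=1-\frac{y_1(l)}{d_0(l)},\qquad \mathcal U_2(l)=1-\frac{d_1(l)}{y_0(l)}.
$$

(c) These bounds are sharp. More precisely, take any law $P$ of the observed data satisfying Assumption S2, and any measurable $v$ with $\mathcal L_2\le v\le\mathcal U_2$ on $\{l:d_0(l)d_1(l)>0\}$. Some model satisfying all the assumptions has observed law $P$ and has $\mathrm{VE}_2^{\mathrm{challenge}}=v$ on that set.

The cases $v=\mathcal L_2$ and $v=\mathcal U_2$ of (c) are the original sharpness claim. The intermediate values come from the same construction.

The proof is in Appendix A. It shows that $\mathrm{VE}_2^{\mathrm{challenge}}=1-r_1/r_0$, where $r_a$ is the risk after isolation in arm $a$. Assumption 4 confines $(r_0,r_1)$ to a rectangle, and nothing else restricts this pair. The bounds are the values at two opposite corners.

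## 5. Example: the BNT162b2 trial

For illustration, grant the assumptions without covariates, treat the small cumulative hazards of Section 1.1 as risks, and ignore sampling error. The rectangle is then $0.029\le r_0\le0.049$ and $0.003\le r_1\le0.004$. The second challenge effect can take any value from $1-0.004/0.029\approx0.86$ to $1-0.003/0.049\approx0.94$, while the first is $0.95$. Up to rounding of the inputs, these are the estimates of Janvin and Stensrud (2025), who also give confidence intervals.

## 6. Discussion

The bounds are not new, and our proof of their validity condenses the original argument. The change of method concerns sharpness, which needs no model of how susceptible individuals are depleted. The construction also shows that the assumptions place no restriction on the observed law beyond positivity.

Our construction lets the first exposure affect the second outcome directly, as the assumptions of Theorem 1 permit. The original construction has no such effect. Appendix B shows that a particular choice of our coin removes it, so this feature is not lost. Sharpness refers throughout to data in which exposure is unmeasured.

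## Appendix A. Proof of Theorem 1

### A.1. Identification and bounds

Fix an interval $k$. Define the outcome $Z$, the exposure $X$ and the challenge outcome $C^a$, all in the absence of earlier exposure, as follows.

| $k$ | $Z$ | $X$ | $C^a$ |
|---|---|---|---|
| 1 | $\Delta Y_1$ | $E_1^a$ | $\Delta Y_1^{a,e_1=1}$ |
| 2 | $\Delta Y_2^{e_1=0}$ | $E_2^{a,e_1=0}$ | $\Delta Y_2^{a,e_1=0,e_2=1}$ |

By Assumption 3, $X$ does not depend on $a$. On the event $\{A=a\}$,

$$
Z=X\,C^a .
$$

Indeed, if $X=0$ then $Z=0$ by Assumptions 1(i) and 2, and if $X=1$ then $Z=C^a$ by Assumption 1. The two factors are independent given $A=a$ and $L$ (Assumption 5), and each is independent of $A$ given $L$ (Assumptions S1–S2). Hence

$$
E[Z\mid A=a,L]=E[X\mid L]\,E[C^a\mid L].
$$

The left side is positive under the hypothesis of (a) when $k=1$, and under that of (b) when $k=2$, by Assumption 4. Dividing the equation for $a=1$ by the one for $a=0$ gives

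$$
\mathrm{VE}_k^{\mathrm{challenge}}(L)=1-\frac{E[Z\mid A=1,L]}{E[Z\mid A=0,L]}. \tag{1}
$$

For $k=1$, this is (a). For $k=2$, Assumption 4 puts the numerator in $[d_1,y_1]$ and the denominator in $[d_0,y_0]$, which gives (b).

### A.2. Sharpness

Choose any measurable functions $r_0,r_1$ with $d_a\le r_a\le y_a$.

**Data generating mechanism 1.**

(I) Draw $(L,A)$ from $P$.

(II) Given $L$, and independently of $A$, draw for each $a$ a pair $(D_1^a,D_2^a)$ from the law of $(\Delta Y_1,\Delta Y_2)$ given $A=a,L$ under $P$, and a coin $W^a\sim\mathrm{Ber}(r_a(L))$. Their dependence is immaterial; independent draws will do.

(III) Set

$$
E_1=E_2=1,\qquad \Delta Y_1=E_1D_1^A,\qquad \Delta Y_2=E_2\{E_1D_2^A+(1-E_1)W^A\}. \tag{2}
$$

An intervention replaces $A$, $E_1$ or $E_2$ by its assigned value on the right sides of the outcome equations. At most one infection occurs under any intervention. Since (II) can be generated from $L$ and an independent latent variable, this is a structural equation model with independent errors, and hence an FFRCISTG model.

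Without intervention, the outcomes are $(D_1^A,D_2^A)$, so the observed law is $P$. The assumptions hold for the following reasons.

- Assumption 1 holds because counterfactuals are defined by substitution in (2).
- Assumptions 2, 3 and 5 hold because every exposure appearing in them is the constant 1.
- Assumption 4 holds because $\Delta Y_2^{e_1=0}=W^A$ has mean $r_a(L)$ given $A=a,L$.
- Assumption S1 holds because its counterfactuals are functions of the draws in (II). Assumption S2 is a property of $P$.

Finally, $\Delta Y_2^{a,e_1=0,e_2=1}=W^a$, so that $\mathrm{VE}_2^{\mathrm{challenge}}=1-r_1/r_0$. The choice $(r_0,r_1)=(d_0,y_1)$ gives $\mathcal L_2$, and $(r_0,r_1)=(y_0,d_1)$ gives $\mathcal U_2$.

For a general $v$, take $r_0=\max\{d_0,\,d_1/(1-v)\}$ and $r_1=(1-v)r_0$ where $d_0d_1>0$, and $r_a=d_a$ elsewhere. This choice satisfies $d_a\le r_a\le y_a$ because $d_1/y_0\le 1-v\le y_1/d_0$. $\qquad\blacksquare$

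## Appendix B. Sharpness without a direct effect of the first exposure

This appendix is not needed for Theorem 1. It shows that (c) remains true if the model must also follow the causal graph in Figure 1 of Janvin and Stensrud (2025), which has no arrow from $E_1$ to $\Delta Y_2$.

In step (II), take

$$
W^a=D_2^a+B^aD_1^a ,
$$

where, given $L$, $B^a$ is an independent coin with mean $(r_a-d_a)/(y_a-d_a)$, read as 0 if $y_a=d_a$. Since $D_1^aD_2^a=0$, the variable $W^a$ is binary. Since $E[D_1^a\mid L]=y_a-d_a$, its conditional mean is $r_a$. Thus Appendix A.2 applies unchanged.

Moreover, $(1-D_1^a)W^a=D_2^a$, so for either value of $E_1$ the last equation in (2) can be written as

$$
\Delta Y_2=E_2\,(1-\Delta Y_1)\,W^A .
$$

The first exposure now acts only through $\Delta Y_1$, and the latent variable behind (II) is a common cause of the two outcomes, as that graph allows. At the two corners each $B^a$ is 0 or 1, and we recover, arm by arm, the mechanisms of Janvin and Stensrud (2025).
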